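# Rigidity of the Cartesian and Polar Decompositions of Mutual Information over Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent data streams are combined by a mapper that does not depend on the signal-to-noise ratio (SNR), sent over an additive white Gaussian noise channel, and demapped separately. We ask which mappers make the gap to capacity vanish at high SNR. On the complex-valued channel, consider one-to-one mappers whose Jacobian is nonsingular and locally Lipschitz away from isolated points. Up to rotation and relabeling, exactly two of them succeed: the Cartesian mapper behind quadrature amplitude modulation (QAM), and the polar mapper behind product amplitude phase shift keying (product-APSK). If jumps and kinks along curves are also allowed, except for jumps between two constant labels, every other mapper has a gap of order at least $1/\sqrt{\mathrm{SNR}}$. The polar gap is $O(\log \mathrm{SNR}/\mathrm{SNR})$. Finally, in $n$ real dimensions and with no regularity assumption, every non-Cartesian mapper has a gap of order at least $1/\mathrm{SNR}$. The polar mapper attains this order for $n\ge3$.

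## I. Introduction

A coded modulation scheme usually builds its channel input from independent streams, say $X=F(U,V)$. For the output $Y$, the chain rule gives

$$I(X;Y)=I(U;Y)+I(V;Y)+I(U;V|Y).\tag{1}$$

The first two terms are the rates available when each stream is demapped and decoded on its own [1]. The third, the cross term, is the price of this simple receiver.

Two ways are known to make this price small for a complex Gaussian input. If the streams are the real and imaginary parts, the cross term is zero, and sampling the streams gives nonuniform QAM in the manner of [2]. If they are the amplitude and the phase, sampling gives product-APSK. Following the polar decomposition of Goebel *et al.* [3], Xie, Wang and Yang [4] wrote down (1) for this second choice and showed that its cross term vanishes at high SNR. Méric [5] proved that large APSK constellations of this kind approach capacity under joint demapping.

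This raises the question of whether there is a third product geometry. A local calculation suggests that there are many. A vanishing cross term asks that the coordinate curves be orthogonal, and a Gaussian input prescribes the Jacobian determinant. These are only two equations for the two components of $F$.

In this paper we show that there is no third geometry among regular mappers, even when isolated singular points of any type are allowed. For mappers patched together along curves, with one kind of seam excluded, we show that any further example converges much more slowly than the polar one. For arbitrary measurable mappers in any dimension, we show that only a Cartesian mapper can have a gap of $o(1/\mathrm{SNR})$. In all three results the mapper is held fixed as the SNR grows.

The closest earlier work on the geometric question comes from nonlinear independent component analysis. Gresele *et al.* [6] proposed orthogonality of the Jacobian columns as a criterion for separating sources. Buchholz, Besserve and Schölkopf [7] noted that rotated Cartesian and polar coordinates both meet it for a Gaussian law, and proved uniqueness under deformations that are fixed near the boundary. To our knowledge, the Gaussian solutions have not been classified, and no general lower bound on the decay of the cross term has been given.

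Several of our tools have older sources. For a constant density, the equations of Section III become Hencky's slip-line equations of plane plasticity [8]. Their link with area-preserving orthogonal nets goes back to Sadowsky [9], and the blow-up of curvature along slip lines is classical [8], [10]. The alternative between a constant field and a single vortex resembles a theorem of Jabin, Otto and Perthame on the eikonal equation [11]. The passage from local to global rigidity in Section V follows the pattern of [12] and [13]. What we add is a geometric lower bound on the cross term, and two sharp inequalities along the slip lines whose equality cases are the Cartesian and the polar mapper.

Section II states the results and bounds the cross term. Sections III, IV and V treat regular, piecewise regular and arbitrary mappers, and Section VI concludes.

Logarithms are natural and $j=\sqrt{-1}$. We identify $\mathbb C$ with $\mathbb R^2$, write $a\cdot b$ for the real inner product, and put $a\times b=(ja)\cdot b$. The standard Gaussian density is $\rho$, and $\mathbb E[Z;\mathcal A]=\mathbb E[Z1_{\mathcal A}]$. For an orthogonal projector $P$ we put $P^\perp=I-P$. The letters $c$ and $C$ denote positive constants that do not depend on the SNR.

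## II. Decomposition of the Gap to Capacity

### A. The Model

A *mapper* consists of independent random variables $U,V$ in standard Borel spaces and a measurable function $F$, such that $X=F(U,V)\in\mathbb R^n$ satisfies $\mathbb E|X|^2\le n$. The channel is

$$Y=X+\sigma W,\qquad \mathrm{SNR}=\sigma^{-2},$$

where $W$ is standard Gaussian and independent of $(U,V)$. The complex-valued channel is the case $n=2$. By (1), the gap to capacity is

$$\begin{aligned}L&=\tfrac n2\log(1+\mathrm{SNR})-I(U;Y)-I(V;Y)\\&=\underbrace{\tfrac n2\log(1+\mathrm{SNR})-I(X;Y)}_{\text{shaping term}}+\underbrace{I(U;V|Y)}_{\text{cross term}}.\end{aligned}\tag{2}$$

All limits of $L$ are taken as $\sigma\to0$ with the mapper fixed.

A mapper is *Cartesian* if $X$ is standard Gaussian and, for some orthogonal projector $P$, $PX$ is a function of $U$ and $P^\perp X$ is a function of $V$. We allow $P=0$ and $P=I$. A Cartesian mapper has $L=0$ at every SNR.

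A mapper is *polar* if $X$ is standard Gaussian and the two streams, in some order, are one-to-one functions of $|X|$ and of $X/|X|$. Appendix A shows that a polar mapper has

$$L=O\Big(\frac{\log\mathrm{SNR}}{\mathrm{SNR}}\Big)\ \text{ for }n=2,\qquad L=O\Big(\frac1{\mathrm{SNR}}\Big)\ \text{ for }n\ge3.\tag{3}$$

For the next two definitions, let $n=2$ and let each stream be uniform on $(0,1)$ or on the circle $\mathbb R/\mathbb Z$. Suppose that $(U,V)=\Phi(X)$ almost surely for a one-to-one map $\Phi=(u,v)$.

- The mapper is *regular* if $\Phi$ is defined on $\mathbb C\setminus\Sigma$, where $\Sigma$ is closed and discrete, and has there a nonsingular, locally Lipschitz Jacobian matrix. Nothing is assumed at the points of $\Sigma$.
- It is *piecewise regular* if the same holds off a set of *seams*. The seams form a relatively closed one-dimensional $C^2$ submanifold of $\mathbb C\setminus\Sigma$. Near each seam point, $\Phi$ must extend from each side as a $C^2$ map with nonsingular Jacobian.

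A *cut* is an arc of a seam along which one stream is continuous and the other jumps between two distinct constant values. The branch cut of the phase is an example. It disappears when the phase takes its values on the circle.

### B. The Main Results

**Theorem 1.** *A regular mapper on the complex-valued channel has $\liminf L=0$ if and only if it is Cartesian or polar.*

**Theorem 2.** *A piecewise regular mapper without cuts that is neither Cartesian nor polar has $\liminf\sqrt{\mathrm{SNR}}\,L>0$. There is such a mapper with $L=O(1/\sqrt{\mathrm{SNR}})$.*

**Theorem 3.** *In every dimension $n$, every mapper that is not Cartesian has $\liminf \mathrm{SNR}\cdot L>0$.*

By (3), the order in Theorem 3 is sharp for $n\ge3$, and sharp up to a logarithm for $n=2$.

### C. The Shaping Term

The shaping term is at least the divergence of the law of $Y$ from $N(0,(1+\sigma^2)I)$. If $L\to0$ along a sequence, then along it $Y$ converges in law both to $N(0,I)$ and to $X$. Each converse starts from such a sequence, so from now on $X$ is standard Gaussian and $L=I(U;V|Y)$.

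### D. The Cross Term

Take independent copies $\omega=(U,V)$ and $\omega'=(U',V')$, and form the four points

$$x=F(U,V),\quad x'=F(U',V'),\quad \hat x=F(U,V'),\quad \hat x'=F(U',V).$$

Exchanging $V$ and $V'$ preserves the joint law and exchanges $(x,x')$ with $(\hat x,\hat x')$. We call this the *swap*. Put

$$d=x'-x,\quad \hat d=\hat x'-\hat x,\quad \mu=x+x'-\hat x-\hat x',\quad \nu=(\hat x-x)\cdot(\hat x'-x).$$

The four points form a rectangle with diagonals $d$ and $\hat d$ exactly when $\mu=0$ and $\nu=0$. We measure the defect by

$$\delta=\delta(\omega,\omega')=\min\{1,\ \sigma^{-2}|\mu|^2+\sigma^{-4}\nu^2\}.$$

Direct expansion gives

$$4\nu=|d-\mu|^2-|\hat d|^2,\qquad |\hat x-x|^2+|\hat x'-x|^2=|d-\mu|^2-2\nu.\tag{4}$$

In particular, if $|d|=O(\sigma)$ and $\delta<1$, all four points lie within $O(\sigma)$ of each other.

**Lemma 1.** *For every $K>0$, we have $\mathbb E[\delta;\,|d|\le K\sigma]\le C_{n,K}\,\sigma^nL$.*

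*Proof.* Fix $y$. In $L^2(P_U\otimes P_V)$, let $k=\sqrt{p(y|F)/p(y)}$ be the square root of the posterior density. Let $h$ be the square root of the product of its two marginal densities. Both are unit vectors, and the Hellinger bound gives $\|k-h\|^2\le I(U;V|Y=y)$.

The swap is an isometry that fixes $h\otimes h$. It therefore moves $k\otimes k$ by at most $4\|k-h\|$. Averaging over $y$ and using $p(y)\le1$, we get

$$\mathbb E\int\Big(\sqrt{p(y|x)p(y|x')}-\sqrt{p(y|\hat x)p(y|\hat x')}\Big)^2dy\le16L.$$

The integral equals $(4\pi\sigma^2)^{-n/2}\Psi$, where

$$\Psi=(\alpha-\hat\alpha)^2+2\alpha\hat\alpha\big(1-e^{-|\mu|^2/(16\sigma^2)}\big),\quad \alpha=e^{-|d|^2/(8\sigma^2)},\quad \hat\alpha=e^{-|\hat d|^2/(8\sigma^2)}.$$

Let $|d|\le K\sigma$. If $\Psi$ is below a small constant depending on $K$, then $\hat\alpha\ge\alpha/2$, and so $|\mu|\le C\sigma\sqrt\Psi$ and $\big||d|^2-|\hat d|^2\big|\le C\sigma^2\sqrt\Psi$. By (4), $\delta\le C\Psi$. For larger $\Psi$ the same bound holds because $\delta\le1$. ∎

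Now let the mapper be piecewise regular with $\liminf L=0$. Take $x$ off the seams and off $\Sigma$, and let $x'=x+\sigma\xi$. Then $(\hat x-x)/\sigma$ and $(\hat x'-x)/\sigma$ tend to the components of $\xi$ along the two coordinate curves through $x$. By Lemma 1 and Fatou's lemma, these components are orthogonal for almost all $x$ and $\xi$. Also, $X$ has density $|\det D\Phi|$. By continuity,

$$\nabla u\cdot\nabla v=0,\qquad|\nabla u|\,|\nabla v|=\rho\tag{5}$$

everywhere off the seams and off $\Sigma$.

## III. Regular Mappers

The "if" part of Theorem 1 follows from (3). For the converse we classify the one-to-one solutions of (5) on the connected set $\mathbb C\setminus\Sigma$. Write $r=|x|$.

### A. The Characteristic Curves

After reversing $v$ if necessary,

$$\nabla u=\sqrt\rho\,e^{q/2}e_1,\qquad\nabla v=\sqrt\rho\,e^{-q/2}e_2,\qquad e_1=e^{j\theta},\quad e_2=je_1,$$

where $q$ and $\theta$ (modulo $2\pi$) are locally Lipschitz. Both gradients are curl free, and $\operatorname{curl}e_i=e_i\cdot\nabla\theta$. Hence, almost everywhere,

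$$e_2\cdot\nabla q=2e_1\cdot\nabla\theta+x\cdot e_2,\qquad e_1\cdot\nabla q=2e_2\cdot\nabla\theta-x\cdot e_1 .$$

Put $t_\pm=(e_1\pm e_2)/\sqrt2$ and $\chi_\pm=2\theta\mp q$. The sum and the difference of these equations read

$$t_\pm\cdot\nabla\chi_\pm=x\times t_\pm.\tag{6}$$

Let $(t,\chi)$ be either pair, and put $b=\operatorname{div}t-\frac12x\cdot t$. By (6), the vector $\nabla\chi-jx$ is orthogonal to $t$. Its component along $jt$ is $4b$, as follows from $\chi_++\chi_-=4\theta$, from (6) for the other pair, and from $\operatorname{div}t=jt\cdot\nabla\theta$. Thus

$$4bt=-j\nabla\chi-x,\qquad\operatorname{div}(bt)=-\tfrac12,\tag{7}$$

where the second identity holds in distributions.

A *characteristic* is a maximal integral curve of the unit field $t$. Let $\gamma(\lambda,s)$ be the flow of $t$ from a transversal curve with parameter $\lambda$. It is locally bi-Lipschitz, and we orient $\lambda$ so that its Jacobian $z=t\times\partial_\lambda\gamma$ is positive.

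For locally bounded $f$ and $h$, a change of variables in the weak formulation shows that $\operatorname{div}(ft)=h$ is equivalent to $\partial_s(fz)=hz$. So, for almost every $\lambda$, the functions $z$, $g=bz$ and $w=ze^{-r^2/4}$ are locally Lipschitz in $s$. They satisfy $z'=z\operatorname{div}t$ and

$$g'=-\tfrac12z,\qquad w'=g\,e^{-r^2/4},\qquad b'=-b^2-\tfrac12(x\cdot t)\,b-\tfrac12.\tag{8}$$

**Lemma 2.** *Along every characteristic, every compactly supported Lipschitz function $\varphi(s)$ satisfies*

$$\int e^{r^2/4}\varphi'^2\,ds\ge\frac12\int e^{r^2/4}\varphi^2\,ds.\tag{9}$$

*Proof.* For almost every $\lambda$, (8) says that $w>0$ solves $(e^{r^2/4}w')'+\frac12e^{r^2/4}w=0$. Integrating by parts, the difference of the two sides of (9) equals $\int e^{r^2/4}w^2((\varphi/w)')^2ds\ge0$. The remaining characteristics follow by continuous dependence on $\lambda$. ∎

Suppose that an arc of a characteristic has both endpoints in $\{r\le R\}$ and can be prolonged by a length $\ell$ at each end. Take $\varphi=1$ on the arc, falling linearly to zero on the prolongations. Then (9) gives

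$$\text{length of the arc}\le4\ell^{-1}e^{(R+\ell)^2/4}.\tag{10}$$

In particular, a half-characteristic that stays in a bounded set has finite length.

### B. The Singular Points

Call $p\in\Sigma$ a *vortex* if one stream extends continuously to $p$ with a strict local extremum, and its nearby level sets are Jordan curves that surround $p$ and shrink to it.

**Lemma 3.** *If $p\in\Sigma$ is not a vortex, then $\theta$ and $q$ extend as Lipschitz functions across $p$.*

*Proof.* We work in a small closed disc $D$ about $p$ that contains no other point of $\Sigma$. Let $\mathcal C_\epsilon$ be the circle of radius $\epsilon$ about $p$.

By (8), $b'\le-b^2/2$ when $|b|$ is large. A large value of $b$ would therefore blow up within a distance $2/|b|$, forward or backward along the characteristic. Hence $|b|\le C/|x-p|$ almost everywhere, for both pairs $(t,\chi)$. By (7), $|\nabla q|\le C/|x-p|$. So $q$ has bounded oscillation on each $\mathcal C_\epsilon$, and

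$$\max_{\mathcal C_\epsilon}|\nabla u|\cdot\max_{\mathcal C_\epsilon}|\nabla v|\le C.\tag{11}$$

*Case 1: one stream, say $v$, winds around its circle as $x$ goes around $p$.* Then $\max_{\mathcal C_\epsilon}|\nabla v|\ge1/(2\pi\epsilon)$, so $|\nabla u|\le C|x-p|$. Hence $u$ has a real-valued lift with a limit $u(p)$.

Suppose that $u(x_0)=u(p)$ for some $x_0\in D\setminus\{p\}$. Every small $\mathcal C_\epsilon$ contains a point with $v=v(x_0)$. The image of that point is eventually also the image of a point near $x_0$, which contradicts injectivity. So $p$ is a strict extremum of $u$.

The nearby level sets of $u$ are then compact curves that separate $p$ from $\partial D$ and shrink to $p$. On each component $v$ is strictly monotone, so it takes every value. By injectivity there is only one component. Thus $p$ is a vortex.

*Case 2: neither stream winds.* Lift $\Phi$ to $\mathbb R^2$. The image of $\mathcal C_\epsilon$ is a $C^1$ Jordan curve with signed area $\oint u\,dv$. This area increases with $\epsilon$ because $\det D\Phi>0$, and it is $O(\epsilon^2)$ by (11). It is therefore positive, so the tangent of the image curve turns by $2\pi$.

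The matrix $D\Phi$ is a rotation by $-\theta$ followed by a positive diagonal matrix. The total turning is thus $2\pi$ minus the increment of $\theta$ around $p$. That increment is therefore zero, and $\chi$ is single-valued near $p$.

Choose $M>\max_D r$ so large that $|b|\le M$ near $\partial D$, and put $h=(|b|-M)_+\operatorname{sgn}b$. By (8),

$$\operatorname{div}(ht)=-\Big[\tfrac12+M\big(|b|+\tfrac12(x\cdot t)\operatorname{sgn}b\big)\Big]1_{\{|b|>M\}}\le-\tfrac12\,1_{\{|b|>M\}}.$$

Let $\zeta_\epsilon$ be a function of $|x-p|$ that rises linearly from $0$ at $\epsilon$ to $1$ at $2\epsilon$, and is constant elsewhere. Then

$$\frac12\int_D\zeta_\epsilon1_{\{|b|>M\}}\le\int ht\cdot\nabla\zeta_\epsilon=\int bt\cdot\nabla\zeta_\epsilon+O(\epsilon)=O(\epsilon).$$

The last step uses (7) and the fact that the tangential derivative of $\chi$ integrates to zero on each circle. Letting $\epsilon\to0$ gives $|b|\le M$ almost everywhere. By (7), both $\chi_\pm$ extend as Lipschitz functions. ∎

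Let $\Omega$ be the plane with the vortices removed. By Lemma 3, (6)–(10) hold on all of $\Omega$.

### C. The Cartesian Case

Suppose that there is no vortex, so every characteristic is defined for all $s\in\mathbb R$. Take a characteristic that passes through the origin at $s=0$, and let $R(s)$ be the maximum of $r$ between the times $0$ and $s$. Then $|R'|\le1$, and $R'=0$ wherever $r<R$. By (10), $R\to\infty$ in both directions.

Apply (9) to $\varphi=(e^{-R^2/4}-\epsilon)_+$. Its left side is at most

$$2\int_0^\infty\tfrac14R^2e^{-R^2/4}\,dR=\sqrt\pi .$$

As $\epsilon\to0$, its right side increases to

$$\frac12\int e^{r^2/4-R^2/2}ds=\sqrt\pi+\frac12\int e^{r^2/4-R^2/2}(1-|R'|)\,ds .$$

Hence $|R'|=1$ almost everywhere, and $r(s)=|s|$. The characteristic is a $C^1$ curve of unit speed, so it is a straight line.

Rotate so that $t_-=1$ on the $x_1$-axis and $t_+=j$ on the $x_2$-axis. Then $\theta=\pi/4$ on both axes, and by (6) both $\chi_\pm$ are constant there. So the functions

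$$D_\pm=\chi_\pm-\chi_\pm(0)\mp x_1x_2$$

vanish on the axes, and $\theta-\pi/4=(D_++D_-)/4$. By (6), $dD_+=-2x_2\,dx_1$ along $t_+$, and $dD_-=2x_1\,dx_2$ along $t_-$.

Let $Z(a)$ be the maximum of $|D_\pm|$ on the set $|x_1|+|x_2|\le a$. If $Z(a)\le1$, then $|\tan(\theta-\pi/4)|\le0.55\,Z(a)$ on this set. From any of its points, follow the $t_+$-characteristic toward the $x_1$-axis, or the $t_-$-characteristic toward the $x_2$-axis. The sum $|x_1|+|x_2|$ falls by at least $0.45$ per unit of distance gained toward that axis. Therefore

$$Z(a)\le3\int_0^a a'Z(a')\,da'\qquad\text{whenever }Z(a)\le1.$$

Gronwall's inequality and the continuity of $Z$ give $Z\equiv0$. So $\theta$ is constant, $u$ depends only on $x\cdot e_1$, and $v$ only on $x\cdot e_2$. Since $\Phi$ is one-to-one, the mapper is Cartesian.

### D. The Polar Case

Suppose that there is a vortex $p$. After exchanging or reversing the streams, keeping $\det D\Phi>0$, we may assume that $u$ has a minimum at $p$. Let $\Gamma$ be a small level curve around $p$, with interior $\mathcal N$. Fix $t\in\{t_+,t_-\}$.

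*Step 1: the characteristics from $p$ fill $\Omega$.* The outward normal of $\Gamma$ is $e_1$, so $t$ points outward and a characteristic meets $\Gamma$ at most once. Followed backward from $\Gamma$, it stays in $\mathcal N$ and has finite length by (10), so it tends to $p$. Followed forward, every point of $\mathcal N\setminus\{p\}$ reaches $\Gamma$, because $u$ increases at a rate bounded below.

Let $\mathcal B$ be the open set of points whose characteristic meets $\Gamma$. We claim that $\mathcal B$ is closed in $\Omega$. Let $x_k\in\mathcal B$ tend to a point $x\in\Omega$ outside $\overline{\mathcal N}$. By (10), the lengths $s_k$ from $\Gamma$ to $x_k$ are bounded, so we may assume $s_k\to s$. If the backward characteristic from $x$ exists up to time $s$, it meets $\Gamma$ by continuous dependence.

Otherwise it tends to a vortex $p'$ no later than time $s$. If $p'=p$, it crosses $\Gamma$. If $p'\ne p$, it enters a small level curve around $p'$ before time $s$. The field $t$ is transversal to that curve, so it points outward all along it. For large $k$, the backward characteristic from $x_k$ is then trapped near $p'$ before time $s_k$, which is impossible. This proves the claim. Since $\Omega$ is connected, $\mathcal B=\Omega$.

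*Step 2: an area coordinate.* The flow $\gamma(\lambda,s)$ from $\Gamma$, with $\lambda$ running counterclockwise, now parametrizes $\Omega$. Let $s_0(\lambda)$ be the time at which the characteristic leaves $p$, and put $A(\lambda,s)=\int_{s_0}^sz\,ds$. This is finite for almost every $\lambda$, because $\mathcal N$ has finite area. By (8),

$$m(\lambda)=g+A/2$$

does not depend on $s$.

By (7), $4g=\partial_\lambda(\chi\circ\gamma)-\gamma\times\partial_\lambda\gamma$. For almost every small $s$, integrate this around the closed curve $\gamma(\cdot,s)$. The curve encloses the area $\int A\,d\lambda$. Along it $\chi$ increases by $4\pi$, because $e_1$ turns once along $\Gamma$. We obtain

$$\int m\,d\lambda=\pi.\tag{12}$$

By (8), $w$ and $z$ have limits as $s\downarrow s_0$. The points with $s-s_0<\epsilon$ lie within distance $\epsilon$ of $p$, so $\int A(\lambda,s_0+\epsilon)\,d\lambda\le\pi\epsilon^2$. Dividing by $\epsilon$ and applying Fatou's lemma shows that these limits vanish for almost every $\lambda$.

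Since $w>0$ and $w'=(m-A/2)e^{-r^2/4}$, it follows that $m>0$. Define $a=A/m$, regarded as a function on $\Omega$. By (12),

$$\operatorname{area}\{a\le\tau\}\le\pi\tau\qquad\text{for all }\tau>0.\tag{13}$$

*Step 3: two opposite inequalities.* Integrating $ww'$ from $s_0$ gives

$$\int_{s_0}^s\Big(1-\frac a2\Big)e^{-r^2/2}z\,ds=\frac{w^2}{2m}\ge0.\tag{14}$$

Let $s$ run to the end of the characteristic and integrate over $\lambda$. This yields $\mathbb E\,a(X)\le2$.

On the other hand, among sets of area at most $\pi\tau$, the disc $\{r^2\le\tau\}$ is the unique maximizer of Gaussian measure, up to null sets. So (13) gives

$$\mathbb E\,a(X)=\int_0^\infty\Pr\{a(X)>\tau\}\,d\tau\ge\int_0^\infty\Pr\{|X|^2>\tau\}\,d\tau=2 .$$

Equality must hold, and therefore $a=r^2$ almost everywhere.

On almost every characteristic we now have $A=mr^2$. Hence $p=0$ and $z=2m\,x\cdot t$. The left side of (14) becomes $mr^2e^{-r^2/2}$, so $z=\sqrt2\,mr$. It follows that $x\cdot t=r/\sqrt2$.

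This holds for both $t_+$ and $t_-$, so $x\cdot e_1=r$. Thus $u$ depends only on the amplitude and $v$ only on the phase. The mapper is polar, and Theorem 1 is proved. ∎

## IV. Piecewise Regular Mappers

### A. The Converse

Suppose that there are no cuts and that $L=o(\sigma)$ along a sequence. We show that the mapper is regular, so that Theorem 1 applies.

Put $x=x_0+\sigma\xi$ and $x'=x_0+\sigma\xi'$. Let $x_0$ run over a compact arc of a seam, and $\xi,\xi'$ over a bounded set. By Lemma 1, the integral of $\delta$ over $(x_0,\xi,\xi')$ is $O(L/\sigma)$. Along a subsequence, therefore, $\delta\to0$ for almost every $(x_0,\xi,\xi')$. By (4), the pair $((\hat x-x_0)/\sigma,(\hat x'-x_0)/\sigma)$ then has a limit point $(\eta,\eta')$, and

$$\eta+\eta'=\xi+\xi',\qquad(\eta-\xi)\cdot(\xi'-\eta)=0.\tag{15}$$

Let $N$ be a unit normal at $x_0$, and let $H_\pm=\{\xi:\pm N\cdot\xi>0\}$. Subscripts $\pm$ now denote one-sided limits at $x_0$. These limits also satisfy (5).

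*Jumps.* Suppose that $u_+\ne u_-$, and take $\xi\in H_+$ and $\xi'\in H_-$. The point $\hat x$ shares its $u$-label with $x$, so it lies on the positive side and $N\cdot\eta\ge0$. It shares its $v$-label with $x'$, so $v_+=v_-$. Linearizing these two relations gives

$$\nabla u_+\cdot(\eta-\xi)=0,\qquad\nabla v_+\cdot\eta=\nabla v_-\cdot\xi'.$$

The second relation excludes $\eta=\xi$ for almost every pair. Let $e$ be the unit vector along $\nabla v_+$. The first relation and (15) then give

$$\eta=\xi+\big(e\cdot(\xi'-\xi)\big)e.$$

Letting $(\xi,\xi')\to(0,-N)$, we get $-(e\cdot N)^2\ge0$. So $\nabla u_+$ is normal to the seam, and by symmetry so is $\nabla u_-$.

It follows that, on the open part of the seam where $u_+\neq u_-$, the stream $v$ is continuous and $u_\pm$ are locally constant. This would be a cut. The same argument applies to $v$, so $\Phi$ is continuous across every seam.

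*Kinks.* The one-sided Jacobian matrices $J_\pm$ now agree on the tangent line. Their determinants have modulus $\rho(x_0)$, and they have the same sign because $\Phi$ is one-to-one. So the map $J$ that equals $J_\pm$ on $H_\pm$ is a homeomorphism. Let $T=J^{-1}$. The first part of (15) gives, for almost all and hence all arguments,

$$T(\alpha,\beta)+T(\alpha',\beta')=T(\alpha,\beta')+T(\alpha',\beta).$$

Suppose that the image of the tangent line is not parallel to an axis. Choose an axis-parallel rectangle with exactly one corner in $J(H_+)$. The identity forces $J_+^{-1}=J_-^{-1}$ at that corner, so $J_+=J_-$.

If the image is parallel to an axis, one gradient is normal to the seam on both sides. The other gradient is then tangential, and so it is continuous. The equality of the determinants again gives $J_+=J_-$.

By continuity, $J_+=J_-$ at every seam point. So $\Phi$ extends across the seams with a nonsingular, locally Lipschitz Jacobian. The extension is still one-to-one, because it is a local diffeomorphism that is one-to-one off a null set. The mapper is regular.

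### B. A Mapper That Attains the Bound

Let $U_0,V_0$ be the standard normal quantiles of $U,V$. Put $S=\operatorname{sgn}U_0$ and

$$X=U_0+jSV_0.$$

This input is standard Gaussian. Its only seam is the imaginary axis, which contains no cut, and the mapper is neither Cartesian nor polar. Given $S$ and $Y$ the streams are independent, so

$$L=I(S;V|Y)\le H(S|\operatorname{Re}Y)=O(\sigma).$$

The last step holds because the conditional entropy of $S$ has Gaussian decay in $|\operatorname{Re}Y|/\sigma$. This completes the proof of Theorem 2. ∎

## V. Arbitrary Mappers

Let $n$ be arbitrary, and suppose that $L=o(\sigma^2)$ along a sequence. We show that the mapper is Cartesian.

### A. The Limiting Projector

Tile $\mathbb R^n$ by cubes $Q$ of side $\sigma$. Let $Q^*$ and $Q^{**}$ be the concentric cubes of sides $3\sigma$ and $K\sigma$. By (4), we can choose $K=K(n)\ge3$ so that $x,x'\in Q^*$ and $\delta<1$ imply $\hat x,\hat x'\in Q^{**}$. Put

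$$\varepsilon_Q=\sigma^{-2n}\,\mathbb E[\delta;\,x,x'\in Q^{**}].$$

Lemma 1 gives $\sum_Q\sigma^n\varepsilon_Q\le CL$. Below we use only cubes in a fixed bounded region, on which the constants may depend. The next lemma is proved in Appendix B.

**Lemma 4.** *For each $Q$ there is an orthogonal projector $P_Q$ such that*

$$\sigma^{-2n}\,\mathbb E\Big[\min\{1,\sigma^{-2}|\hat x-P_Qx-P_Q^\perp x'|^2\};\ x,x'\in Q^*\Big]\le C\varepsilon_Q.\tag{16}$$

We take $P_Q$ to minimize the left side, and we put $P_\sigma(x)=P_Q$ for $x\in Q$. If $Q'$ is adjacent to $Q$, then (16) for both cubes covers the pairs $x,x'\in Q$. Comparing the two bounds gives

$$\|P_Q-P_{Q'}\|^2\le C(\varepsilon_Q+\varepsilon_{Q'}).$$

By the discrete Poincaré inequality, the variance of $P_\sigma$ over any fixed large cube is $O(L/\sigma^2)$. Along a subsequence, $P_\sigma$ therefore tends in $L^2_{\rm loc}$ to a constant orthogonal projector $P$.

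### B. The Two Streams

Let $\phi$ be bounded and measurable, and put $\psi(x)=\mathbb E[\phi(U)|X=x]$. Take $\zeta\in C_c^\infty(\mathbb R^n)$ and a unit vector $e$, and define

$$G=\frac{\zeta\big((x+x')/2\big)\,\big(1-|d|^2/\sigma^2\big)_+}{\rho(x)\rho(x')}.$$

Let $\hat G$ be the same function of $(\hat x,\hat x')$.

The weight $G$ is a bounded Lipschitz function of the midpoint and of $|d|^2/\sigma^2$, uniformly for $\sigma\le1$. By (4), $|G-\hat G|\le C\sqrt\delta$ on the event $|d|\le\sigma$. The swap handles the event $|\hat d|\le\sigma$, and both weights vanish elsewhere. Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb E|G-\hat G|\le C\sigma^n\sqrt L.$$

Let $\Pi$ be the nearest-point projection onto the ball of radius $\sigma$. Using (16), and (16) with $\omega$ and $\omega'$ exchanged, we get in the same way

$$\mathbb E\Big[|G|\,\big|\Pi\hat d-(2P_\sigma(x)-I)d\big|\Big]\le C\sigma^{n+1}\sqrt L.$$

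The swap leaves $U$ unchanged, so we have the exact identity

$$\mathbb E[\phi(U)\,G\,e\cdot d]=\mathbb E[\phi(U)\,\hat G\,e\cdot\Pi\hat d].$$

The last three displays combine to give

$$\mathbb E\big[\phi(U)\,G\,e\cdot P_\sigma^\perp(x)d\big]=O(\sigma^{n+1}\sqrt L).$$

In this expectation the densities of $x$ and $x'$ cancel against the denominator of $G$. Expanding $\zeta(x+d/2)$ to first order and integrating over $d$, the left side equals

$$c_n\sigma^{n+2}\int\psi\,(P_\sigma^\perp e)\cdot\nabla\zeta\,dx+O(\sigma^{n+3}),\qquad c_n>0.$$

Since $\sqrt L=o(\sigma)$, the limit is $\int\psi\,(P^\perp e)\cdot\nabla\zeta\,dx=0$. Hence $\psi(x)$ depends only on $Px$.

This holds for every $\phi$, so $(U,PX)$ is independent of $P^\perp X$. Exchanging $U$ and $U'$ instead leaves $V$ unchanged and turns $d$ into $-\hat d$. The same calculation then shows that $(V,P^\perp X)$ is independent of $PX$.

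Consequently $I(U;Y)=I(U;PY)$ and $I(V;Y)=I(V;P^\perp Y)$, and at every SNR

$$L=I(PX;PY|U)+I(P^\perp X;P^\perp Y|V).$$

Both terms are nondecreasing in the SNR and tend to zero along our sequence, so both vanish identically. Thus $PX$ is a function of $U$, and $P^\perp X$ is a function of $V$. Theorem 3 is proved. ∎

## VI. Conclusions

Among fixed regular mappers on the complex-valued Gaussian channel, the geometries of QAM and product-APSK are the only ones whose gap to capacity under separate demapping vanishes at high SNR. Among piecewise regular mappers without cuts, the gap is zero for Cartesian mappers, $O(\log\mathrm{SNR}/\mathrm{SNR})$ for polar mappers, and of order at least $1/\sqrt{\mathrm{SNR}}$ for all others. In three or more real dimensions, the polar decomposition has the best possible order among all non-Cartesian mappers.

We have not shown that the logarithm is necessary for arbitrary measurable mappers in the plane. We have also not classified mappers with cuts, or smooth mappers in higher dimensions. Mappers that are redesigned for each SNR are outside the scope of these theorems.

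## Appendix

### A. Proof of (3)

Given $Y$, a fixed multiple of $X$ has the law $N(\beta e,I)$, where $e=Y/|Y|$. The parameter $\beta$ is distributed as $|Z|/\sigma$ with $Z$ standard Gaussian. Let $R$ be the amplitude of the rescaled vector. Given $R$, its direction $\Theta$ has the law $\nu_{R\beta}$, where $\nu_k$ has density proportional to $\exp(k\,e\cdot\Theta)$ on the sphere.

The Fisher information of this exponential family is

$$\operatorname{Var}_k(e\cdot\Theta)\le\mathbb E_k(1-e\cdot\Theta)^2\le C(1+k)^{-2},$$

by Laplace's method at $\Theta=e$. Hence

$$D(\nu_k\|\nu_l)\le\frac{C(k-l)^2}{(1+\min\{k,l\})^{2}}.$$

We also have $\mathbb E(R-\beta)^2\le n$ and $\Pr\{R<\beta/2\}\le e^{-\beta^2/8}$. Therefore

$$I(U;V|Y=y)\le\mathbb E\,D(\nu_{R\beta}\|\nu_{\beta^2})\le\frac{C\beta^2}{(1+\beta^2)^2}+C\beta^4e^{-\beta^2/8}\le\frac C{1+\beta^2}.$$

Averaging over $Y$ gives $L\le C\,\mathbb E(1+\mathrm{SNR}\,|Z|^2)^{-1}$, which has the orders stated in (3). ∎

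### B. Proof of Lemma 4

We may assume that $\varepsilon=\varepsilon_Q$ is small, since otherwise any projector works. Take three independent copies $\omega_0,\omega,\omega'$, each conditioned on its signal point lying in $Q^*$. Each conditioning event has probability comparable to $\sigma^n$, so $\delta(\omega_0,\omega)$ and $\delta(\omega,\omega')$ have means at most $C\varepsilon$.

Put $\hat\omega=(U,V')$. If $\delta(\omega,\omega')<1$, then $\hat x,\hat x'\in Q^{**}$. The swap preserves the unconditioned law, so $\mathbb E\,\delta(\omega_0,\hat\omega)\le C\varepsilon$ as well. Fix a value $\omega_0=(u_0,v_0)$ for which both $\delta(\omega_0,\omega)$ and $\delta(\omega_0,\hat\omega)$ have means at most $C\varepsilon$.

Translate and rescale so that $F(u_0,v_0)=0$ and $\sigma=1$. Put $f_1(u)=F(u,v_0)$ and $f_2(v)=F(u_0,v)$. By (4), $|f_1(U)|$ and $|f_2(V)|$ are bounded by a constant unless $\delta(\omega_0,\omega)=1$. Replace each function by zero where it exceeds that constant. This changes it with probability at most $C\varepsilon$. The definition of $\delta$ now gives

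$$\begin{gathered}\mathbb E|x-f_1(U)-f_2(V)|^2\le C\varepsilon,\qquad\mathbb E\big(f_1(U)\cdot f_2(V')\big)^2\le C\varepsilon,\\ \mathbb E\min\{1,|\hat x-f_1(U)-f_2(V')|^2\}\le C\varepsilon.\end{gathered}\tag{17}$$

Let $M_i=\mathbb Ef_if_i^{\mathsf T}$. Since $U$ and $V'$ are independent, the second bound in (17) says that $\operatorname{tr}(M_1M_2)\le C\varepsilon$. The covariance of $x$ is bounded below, so the first bound gives $M_1+M_2\succeq2cI$.

Let $P_Q$ project onto the span of the eigenvectors of $M_1$ with eigenvalue at least $c$. Then $cP_Q\preceq M_1$, so

$$c\,\mathbb E|P_Qf_2|^2\le\operatorname{tr}(M_1M_2).$$

Each remaining unit eigenvector $e$ satisfies $e^{\mathsf T}M_2e\ge c$, so

$$c\,\mathbb E|P_Q^\perp f_1|^2\le\operatorname{tr}(M_1M_2).$$

Together with the first bound in (17), these give $\mathbb E|f_1(U)-P_Qx|^2\le C\varepsilon$ and $\mathbb E|f_2(V')-P_Q^\perp x'|^2\le C\varepsilon$. The last bound in (17) then yields (16). ∎

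## References

[1] U. Wachsmann, R. F. H. Fischer, and J. B. Huber, "Multilevel codes: Theoretical concepts and practical design rules," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[2] F.-W. Sun and H. C. A. van Tilborg, "Approaching capacity by equiprobable signaling on the Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] B. Goebel, R.-J. Essiambre, G. Kramer, P. J. Winzer, and N. Hanik, "Calculation of mutual information for partially coherent Gaussian channels with applications to fiber optics," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] Q. Xie, Z. Wang, and Z. Yang, "Polar decomposition of mutual information over complex-valued channels," arXiv:1304.0260, 2013.

[5] H. Méric, "Approaching the Gaussian channel capacity with APSK constellations," arXiv:1503.04752, 2015.

[6] L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve, "Independent mechanism analysis, a new concept?" arXiv:2106.05200, 2021.

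[7] S. Buchholz, M. Besserve, and B. Schölkopf, "Function classes for identifiable nonlinear independent component analysis," arXiv:2208.06406, 2022.

[8] R. Hill, *The Mathematical Theory of Plasticity*. Oxford: Clarendon Press, 1950.

[9] M. A. Sadowsky, "Equiareal pattern of stress trajectories in plane plastic strain," *J. Appl. Mech.*, vol. 8, 1941.

[10] J. Gevirtz, "On planar mappings with prescribed principal strains," *Arch. Rational Mech. Anal.*, vol. 117, 1992.

[11] P.-E. Jabin, F. Otto, and B. Perthame, "Line-energy Ginzburg–Landau models: Zero-energy states," *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, vol. 1, 2002.

[12] H. Brezis, "How to recognize constant functions. Connections with Sobolev spaces," *Russian Math. Surveys*, vol. 57, 2002.

[13] G. Friesecke, R. D. James, and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Comm. Pure Appl. Math.*, vol. 55, 2002.
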